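# On the order of convergence of corrected simplified Newton methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neumaier's corrected simplified Newton methods are globally convergent minimization methods that leave one vector free at each iteration. We ask how fast the best choice of this vector can make them. Consider deterministic methods that use derivatives up to order $m\ge2$ at the iterates and function values on the search lines. For functions of $n\ge6$ variables with Lipschitz continuous $m$th derivative, the maximal order of convergence to a strong local minimizer is exactly $(m+1)/2$. With Hessians it is therefore $3/2$. The class is the borderline case $\kappa=1$ of a general convergence condition: for $\kappa<1$ convergence is at best linear, and for $\kappa>1$ the maximal order is $m$.

The class also contains a method that uses one gradient per iteration and converges Q-superlinearly when the Hessian is Lipschitz continuous. Our algorithms require a known Lipschitz constant for the gradient.

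**Keywords:** local optimization, conjugate gradients, corrected simplified Newton method, maximal order of convergence, efficient line search, secant method

**2020 MSC Classification:** 90C30, 65K05

## 1 Introduction

We consider line search methods for minimizing a smooth function $f:\mathbb R^n\to\mathbb R$ with gradient $g(x)$. Following Warth & Werner [16], a line search is called *efficient* if its steps $s$ satisfy

$$f(x+s)\le f(x)-\delta\,(g^Ts)^2/\|s\|^2$$

for a fixed $\delta>0$. Neumaier [9] proved that efficient line searches give global convergence whenever the search directions satisfy

$$\frac{\|p\|^2}{(g^Tp)^2}\le\frac{\|p_{\rm old}\|^2}{(g_{\rm old}^Tp_{\rm old})^2}+\frac{\kappa}{\|g\|^2}\tag{1}$$

for a fixed $\kappa>0$. He also introduced *corrected simplified Newton methods*. These use efficient line searches, start along $-g$, and continue with

$$p=p_C-\lambda g,\qquad \|p_C\|\le\|p_{\rm old}\|,\tag{2}$$

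where $\lambda$ is determined by $g^Tp=g_{\rm old}^Tp_{\rm old}$. They satisfy (1) with $\kappa=1$. With exact line searches, $p_C=p_{\rm old}$ gives the method of Fletcher & Reeves [6], and $p_C=0$ gives a restart.

Condition (1) is offered in [9] as a substitute for a fixed bound on the angle between $p$ and $-g$, which may reject the direction pointing to the minimizer. This raises a question. *How fast can a method be that obeys (1), and in particular, what can be gained from the freedom in $p_C$?*

The rates known to us concern particular choices of $p_C$. Linear convergence under restart conditions is proved in [9] and by Neumaier, Kimiaei & Azmi [10]. Worst case bounds for the Fletcher–Reeves method are given by Das Gupta et al. [4]. Without the standard start, conjugate gradients usually converge only linearly even on quadratics (Crowder & Wolfe [3], Powell [12]). Periodic restarts with exact line searches give $n$-step quadratic convergence (Cohen [2]; see Ritter [14] for a refinement), which yields the order $2^{1/n}$ per iteration. A related safeguard, comparing the search angle with that of Fletcher and Reeves, is due to Shanno [15]. We know of no result on the best order attainable under (1).

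Call a method *of type $m$* if it is deterministic, decreases $f$ at each step, continues as long as $g\ne0$, and uses only the following information:

- The direction depends on the derivatives of orders $0,\dots,m$ at the iterates so far, and on the restrictions of $f$ to earlier search lines.
- The step length may also depend on the restriction of $f$ to the current search line.

Thus unlimited memory and exact line searches are allowed, but full gradients at rejected trial points are not. For $m\ge2$, $n\ge6$ and functions with Lipschitz continuous $m$th derivative, we obtain the following answer.

| Constant in (1) | Best order of a method of type $m$ at a strong local minimizer |
|---|---|
| $\kappa<1$ | at best linear, unless the method terminates |
| $\kappa=1$ | exactly $(m+1)/2$ |
| $\kappa>1$ | exactly $m$ |

The middle line is the main result. It comes from a conflict. For $\kappa=1$, a step that reduces the error by a small factor $t$ confines the next direction to an angle of order $t$ around $-g$. Hence a fast method must stay near the principal axes through the minimizer. If it can predict the minimizer with relative error $\epsilon$, it can hit an axis with angular error $\epsilon/t$. It therefore needs $t\gtrsim\sqrt\epsilon$, and half of the newly gained digits are lost.

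Sections 2 and 3 prove that no method avoids this loss. Section 4 gives a globally convergent method that attains the bound, in every dimension, when a Lipschitz constant of $g$ is known. Section 5 gives a Q-superlinearly convergent version that uses no second derivatives.

Several ingredients are borrowed. Constructing $f$ in response to the method is a classical device (Brent, Winograd & Wolfe [1], Nemirovsky & Yudin [8]). That gradient methods profit from aligning the gradient with an eigenvector is known from Raydan & Svaiter [13] and De Asmundis et al. [5]. Section 5 uses the sequential secant method (Ortega & Rheinboldt [11]), with enforced linear independence in the spirit of Gragg & Stewart [7].

**Notation.** Norms are Euclidean; the fixed preconditioner of [9] is removed by a linear change of variables. The iterates are $x^{l+1}=x^l+s^l$, with $f_l=f(x^l)$ and $g^l=g(x^l)$. The index $l$ is dropped where convenient, and "old" refers to $l-1$.

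A *strong local minimizer* is a stationary point $\hat x$ with positive definite Hessian $\hat H$. We put

$$e_l=\|x^l-\hat x\|,\qquad q=(m+1)/2.$$

The order is *at least* $\nu$ if $e_l\le\exp(-c\nu^l)$ for large $l$, and *at most* $\nu$ if $e_l\ge\exp(-C\nu^l)$. These inequalities bound the R-order of [11], and the second also bounds the Q-order. Constants are positive and independent of $l$.

## 2 A necessary condition for fast convergence

Let $\phi<\pi/2$ be the angle between $p$ and $-g$, and let

$$\sigma=-g^Tp/\|p\|=\|g\|\cos\phi$$

be the *slope*. Condition (1) says that $\sigma^{-2}\le\sigma_{\rm old}^{-2}+\kappa\|g\|^{-2}$, or equivalently

$$\tan^2\phi\le\kappa-1+\|g\|^2/\sigma_{\rm old}^2.\tag{3}$$

**2.1. Proposition.** *(i) Up to the scaling of its directions, a method that starts along $-g$ and uses efficient line searches is a corrected simplified Newton method if and only if it satisfies (1) with $\kappa=1$.*

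*(ii) If (1) holds with $\kappa<1$, then $\|g^l\|\ge(1-\kappa)^{l/2}\sigma_0$ as long as the method has not terminated.*

*Proof.* (i) Scale so that $g^Tp=-1$. Then $\|p_{\rm old}\|=1/\sigma_{\rm old}$. The shortest $p_C$ that produces a given $p$ in (2) is the component of $p$ orthogonal to $g$, which has norm $\tan\phi/\|g\|$. So a permitted $p_C$ exists precisely when (3) holds with $\kappa=1$.

(ii) Since $\sigma\le\|g\|$, we have $\sigma^{-2}\le\sigma_{\rm old}^{-2}+\kappa\sigma^{-2}$. Hence $\sigma^2\ge(1-\kappa)\sigma_{\rm old}^2$. □

For the bound on the order we only need

$$\tan\phi_l\le K\|g^l\|/\sigma_{l-1}\qquad(l\ge1)\tag{4}$$

with some constant $K$. Corrected simplified Newton methods have $K=1$. The *principal axes* are the lines through $\hat x$ parallel to eigenvectors of $\hat H$.

**2.2. Lemma.** *Suppose that $\gamma'I\preceq f''(x)\preceq\gamma I$ for all $x$, with $\gamma'>0$, that $f''$ is locally Lipschitz continuous, and that $\hat H$ has simple eigenvalues. For every infinite descent sequence satisfying (4), the distance $D_l$ from $x^l$ to the nearest principal axis satisfies*

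$$D_l\le C\left(\frac{e_l^2}{e_{l-1}}+e_{l+1}\right).\tag{5}$$

*Proof.* Since $D_l\le e_l$, we may assume that $e_l^2\le\gamma'e_{l-1}^2/(2\gamma)$ and $e_{l+1}\le e_l/2$. By convexity,

$$\sigma_{l-1}\|s^{l-1}\|\ge f_{l-1}-f_l\ge\frac{\gamma'}2e_{l-1}^2-\frac\gamma2e_l^2\ge\frac{\gamma'}4e_{l-1}^2.$$

As $\|s^{l-1}\|\le2e_{l-1}$, this gives $\sigma_{l-1}\ge\gamma'e_{l-1}/8$.

Put $\xi=x^l-\hat x$, $u=s^l/\|s^l\|$ and $P=I-uu^T$. Then

$$\|P\xi\|=\|P(x^{l+1}-\hat x)\|\le e_{l+1},$$

and by (4),

$$\|Pg^l\|=\|g^l\|\sin\phi_l\le K\|g^l\|^2/\sigma_{l-1}=O(e_l^2/e_{l-1}).$$

The iterates are bounded and $g^l=\hat H\xi+O(e_l^2)$. Therefore $\|P\hat H\xi\|=O(e_l^2/e_{l-1})$ as well.

Since $|u^T\xi|\ge e_l/2$, the number $\lambda=u^T\hat H\xi/u^T\xi$ satisfies $|\lambda|\le2\gamma$. The vector $(\hat H-\lambda I)\xi$ is orthogonal to $u$, so

$$\|(\hat H-\lambda I)\xi\|\le\|P\hat H\xi\|+2\gamma\|P\xi\|=O(e_l^2/e_{l-1}+e_{l+1}).$$

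Let $\Gamma$ be the smallest gap between eigenvalues of $\hat H$. All eigenvalues but at most one have distance at least $\Gamma/2$ from $\lambda$. Hence $D_l\le2\|(\hat H-\lambda I)\xi\|/\Gamma$. □

## 3 A bound for the order

**3.1. Theorem.** *Let $m\ge2$ and $n\ge6$, and let $A$ be symmetric and positive definite with simple eigenvalues. For every method of type $m$ and every starting point, there is a uniformly convex $f$ with Lipschitz continuous $m$th derivative and $\hat H=A$ on which the method does not terminate and*

$$e_l\ge\exp(-Cm^l)\qquad(l\ge0).\tag{6}$$

*If this run satisfies (4), as it does for a corrected simplified Newton method, then*

$$e_l\ge\exp(-Cq^l)\qquad(l\ge0).\tag{7}$$

The method may be told $A$ in advance, and $A$ may be arbitrarily close to $I$.

*Proof.* **(i) Construction.** Let $\Lambda_l$ be the line through $x^l$ and $x^{l+1}$. Fix a smooth function $\chi$ with $\chi(x)=1$ for $\|x\|\le1/2$ and $\chi(x)=0$ for $\|x\|\ge3/4$. Let $\beta\le1/4$ be a small positive constant, and put $c=\beta/(4n+4)$.

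We construct functions $F_l$ with minimizers $y^l$. Start with $y^0\ne x^0$, $F_0(x)=\frac12(x-y^0)^TA(x-y^0)$ and $r_{-1}=1$. At stage $l$, put

$$r_l=\min\Big\{\frac{r_{l-1}}{2n},\ \|x^l-y^l\|,\ \operatorname{dist}(y^l,\Lambda_{l-3})\Big\},\tag{8}$$

omitting the last entry if $l<3$. Let the method compute $x^{l+1}$ for the function $F_l$.

Since $n\ge6$, the vectors $b$ with

$$(Ab)^T(x^j-y^l)=0\qquad\text{for }\max(0,l-2)\le j\le l+1\tag{9}$$

contain a plane. In this plane we choose $b^l$ with $\|b^l\|\le\rho:=\beta r_l^m$ such that $y^{l+1}=y^l+b^l$ has distance at least $2cr_l^m$ from each of $n+1$ lines: the line $\Lambda_l$, and the $n$ lines through $x^{l+1}$ parallel to eigenvectors of $A$.

Such a choice exists. Each line excludes at most a strip of width $4cr_l^m=\rho/(n+1)$ from the disc of radius $\rho$. The excluded area is thus at most $2\rho^2<\pi\rho^2$. Now define

$$h_l(x)=-\chi\big((x-y^l)/r_l\big)\,(Ab^l)^T(x-y^l),\qquad F_{l+1}=F_l+h_l.$$

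By (8), the later displacements have total length at most $\beta r_l^m/(4n^2-1)\le cr_l^m$. Hence

$$\text{each }y^k\text{ with }k>l\text{ has distance at least }cr_l^m\text{ from these }n+1\text{ lines.}\tag{10}$$

In particular, all radii in (8) are positive.

**(ii) Regularity.** Let $U_l$ be the open ball with center $y^l$ and radius $r_l$. Since $r_{l+1}+\|b^l\|\le r_l/2$, the ball $U_{l+1}$ lies in the concentric half of $U_l$. By induction, $F_{l+1}(x)$ equals $\frac12(x-y^{l+1})^TA(x-y^{l+1})$ plus a constant on this half ball.

For $0\le j\le m+1$, the $j$th derivative of $h_l$ is bounded by $C_0\beta r_l^{m+1-j}$, where $C_0$ is independent of $\beta$ and $l$. For $j\ge2$ these derivatives are supported in the shells $r_l/2\le\|x-y^l\|\le3r_l/4$, which are pairwise disjoint.

Thus, for small $\beta$, all $F_l$ satisfy $\|F_l''-A\|\le\frac12\lambda_{\min}(A)$, and $y^l$ is the only stationary point of $F_l$. The $F_l$ converge uniformly, together with their derivatives up to order $m$, and their derivatives of order $m+1$ are uniformly bounded. The limit $f$ is uniformly convex and has a Lipschitz continuous $m$th derivative. The point $\hat x=\lim y^l$ lies in all the closed half balls, so $g(\hat x)=0$ and $f''(\hat x)=A$.

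**(iii) Consistency.** By (8) and the nesting of the balls, $U_l$ misses $x^0,\dots,x^l$ and $\Lambda_0,\dots,\Lambda_{l-3}$. So $h_l$ vanishes near these points and on these lines. By (9), it also vanishes on $\Lambda_{l-2},\Lambda_{l-1},\Lambda_l$.

Consequently the method receives the same information in iterations $0,\dots,l$ from $F_l$, from all later $F_k$, and from $f$. The constructed sequence is therefore the run of the method on $f$.

**(iv) Estimates.** Since $\|\hat x-y^l\|\le r_l/2\le\|x^l-y^l\|/2$, we have

$$r_l/2\le e_l\le\tfrac32\|x^l-y^l\|.$$

Together with (8) and (10), this gives, for $l\ge3$,

$$e_l\ge D_l\ge cr_{l-1}^m,\qquad r_l\ge c_1\min\{r_{l-1},\,e_l,\,r_{l-3}^m\}.\tag{11}$$

In particular, the method does not terminate, and $r_l\ge c_2r_{l-1}^m$. This proves (6).

Now assume (4). Combining (5), (11) and $e_{l-1}\ge r_{l-1}/2$, we find that for each $l\ge3$,

$$e_l\ge c_3r_{l-1}^q\qquad\text{or}\qquad e_{l+1}\ge c_3r_{l-1}^m.$$

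By (11), the first case gives $r_l\ge c_4\min\{r_{l-1}^q,r_{l-3}^m\}$. The second case gives $r_{l+1}\ge c_4r_{l-1}^m$, because $r_l\ge c_2r_{l-1}^m$ and $r_{l-2}\ge r_{l-1}$. We may assume that $c_4<1$. The increasing sequence $a_l=\log(1/r_l)+2\log(1/c_4)$ then satisfies

$$a_l\le\max\{qa_{l-1},\,ma_{l-3}\}\qquad\text{or}\qquad a_{l+1}\le ma_{l-1}.\tag{12}$$

Call $l$ *good* if $a_l\le C_1q^l$, where $C_1$ is chosen so that $0,1,2,3$ are good. Suppose that $l-1\ge3$ is good and that up to $l-1$ no two consecutive indices fail to be good. Then $l-3$ or $l-2$ is good, whence $a_{l-3}\le C_1q^{l-2}$. Since $m\le q^2$, (12) shows that $l$ or $l+1$ is good.

By induction, one of any two consecutive indices is good. Thus $a_l\le C_1q^{l+1}$ for all $l$, and (7) follows from $e_l\ge r_l/2$. □

The restriction $n\ge6$ serves only to make room for (9). If a method uses information at the iterates alone, (9) can be dropped, and the theorem holds for all $n\ge2$.

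## 4 A method of maximal order

From now on, let $\kappa\ge1$. We assume that $f$ is twice continuously differentiable and that a constant $\gamma$ with $\|f''(x)\|\le\gamma$ for all $x$ is known.

A descent direction $d$ is *admissible* if its angle with $-g$ is at most $45^\circ$ and satisfies (3), where $\sigma_{-1}=\infty$. The *short step* along $d$ is

$$s=-\frac{g^Td}{2\gamma\|d\|^2}\,d.$$

It decreases $f$ by at least $3\sigma^2/(8\gamma)$, and it leaves $\|g(x+s)\|\ge\|g\|/2$.

At each iteration, a *predictor* supplies a number $\epsilon_l\in(0,\infty]$. Unless it fails, it also supplies a point $z^l$ and a symmetric matrix $H_l$. We call it *valid* for a run converging to $\hat x$ if, for large $l$ and sufficiently small $\epsilon_l$, it does not fail and

$$\|z^l-\hat x\|=O(\epsilon_le_l),\qquad\|H_l-\hat H\|=O(\epsilon_l).\tag{13}$$

The method deliberately misses $z^l$ by an offset along a unit eigenvector $v^l$ of $H_l$. The relative size $t_l$ of the offset is chosen as follows.

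- For $\kappa=1$, put $t_l=l\sqrt{\epsilon_l}$. If the preceding step was long (as defined in the algorithm) and $t_{l-1}/2$ is smaller, use $t_l=t_{l-1}/2$ instead. The *test* is $l\epsilon_l\le t_l^2\le l^{-2}$.
- For $\kappa>1$, put $t_l=l\epsilon_l$. The *test* is $t_l\le1/l$.

The test counts as failed if $l=0$ or the predictor fails. All free choices below are made by some fixed rule.

**4.1. Algorithm.** *Principal axis method*

Purpose: minimizes $f$ using directions that satisfy (1)

Input: $x$ (initial guess), $\gamma$, $\kappa\ge1$, a predictor

for $l=0,1,2,\dots$, while $g\ne0$:

1. Call the predictor, and determine $v^l$ and $t_l$.
2. If the test is passed and $d^l=z^l-x^l+t_l\|g^l\|v^l$ is admissible, search along $d^l$. Take the *long step* $s=d^l$ if $f(x^l+d^l)\le f_l-\sigma^2/(4\gamma)$, where $\sigma$ is the slope of $d^l$. Otherwise take the short step along $d^l$.
3. In all other cases take a *default step*. Choose a unit vector $w$ orthogonal to the last $\min(l,n-1)$ steps, with $g^Tw\le0$. Take the short step along $-g/\|g\|+w/(l+3)$ if this direction is admissible, and along $-g$ if not.
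4. Put $x^{l+1}=x^l+s$.

The line search is efficient, and (1) holds by construction. For $\kappa=1$, the algorithm is a corrected simplified Newton method by Proposition 2.1. Every step satisfies

$$f_l-f_{l+1}\ge\|g^l\|^2/(8\gamma).$$

So in an infinite run, either $g^l\to0$ or $f_l\to-\infty$.

Suppose now that an infinite run converges to a strong local minimizer $\hat x$. Then $\|g^l\|$, $e_l$ and $\sqrt{f_l-f(\hat x)}$ are of the same order, and the last of these decreases Q-linearly. Hence, for some $\theta<1$,

$$e_l=O(\theta^l),\qquad e_k=O(e_l)\quad\text{for }k\ge l.\tag{14}$$

Below, $O$ and $o$ refer to $l\to\infty$ in this fixed run.

**4.2. Lemma.** *Suppose that $f''$ is Lipschitz continuous near $\hat x$ and that the predictor is valid.*

*(i) For large $l$, every step along $d^l$ in item 2 is long, and it gives $e_{l+1}=O(t_le_l)$.*

*(ii) For large $l$, if step $l$ is long and the test is passed at $l+1$, then step $l+1$ is long and $s^{l+1}/\|s^{l+1}\|=-v^l+o(1)$.*

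*(iii) If the test is passed for all large $l$, then infinitely many steps are long.*

*Proof.* Write $t=t_l$. Put $\omega=t$ if $\kappa=1$, and $\omega=1$ if $\kappa>1$. When the test is passed, we have $t\le1/l$ and $\epsilon_l/t\le\omega/l$.

(i) By (13),

$$\xi:=x^l+d^l-\hat x=t\|g^l\|\,\big(v^l+o(\omega)\big).\tag{15}$$

Thus $f(x^l+d^l)-f(\hat x)=o(\|g^l\|^2)$, whereas $f_l-f(\hat x)\ge(1-o(1))\|g^l\|^2/(2\gamma)$. So the long step is accepted.

(ii) Let $\lambda$ be the eigenvalue of $H_l$ belonging to $v^l$. By (13), it is bounded and bounded away from zero, and $\hat Hv^l=\lambda v^l+o(\omega)$. Since $\|\xi\|=o(\omega)$, (15) gives

$$g^{l+1}=\hat H\xi+O(\|\xi\|^2)=\lambda\xi+o(\omega\|\xi\|).\tag{16}$$

By definition,

$$d^{l+1}=-\xi+(z^{l+1}-\hat x)+t_{l+1}\|g^{l+1}\|v^{l+1}.\tag{17}$$

Hence $d^{l+1}=-\xi+o(\|\xi\|)$. The direction of $d^{l+1}$ is therefore $-v^l+o(1)$, and its angle $\phi$ with $-g^{l+1}$ tends to zero. For $\kappa>1$ this proves admissibility.

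For $\kappa=1$ we have $t_{l+1}\le t/2$ and $\epsilon_{l+1}\le t^2$. By (13), (16) and (17),

$$\|\lambda d^{l+1}+g^{l+1}\|\le\big(\tfrac12+o(1)\big)\lambda t\,\|g^{l+1}\|,$$

so that $\tan\phi\le(\frac12+o(1))\lambda t$. On the other hand, (15) and (16) show that the bound imposed on $\tan\phi$ by (3) is

$$\|g^{l+1}\|/\sigma_l\ge\|g^{l+1}\|/\|g^l\|=(1+o(1))\lambda t.$$

Thus $d^{l+1}$ is admissible, and (i) applies.

(iii) Otherwise, by (i), all steps with large index are default steps. Then

$$g^{l+1}=Wg^l+o(\|g^l\|),\qquad W=I-\hat H/(2\gamma)\succ0.$$

For unit vectors $u$, put $R(u)=u^TWu$. The Cauchy–Schwarz inequality gives

$$R\Big(\frac{Wu}{\|Wu\|}\Big)=\frac{u^TW^3u}{u^TW^2u}\ge\frac{u^TW^2u}{u^TWu}\ge R(u),$$

with equality throughout only for eigenvectors.

Choose a subsequence along which $u^l=g^l/\|g^l\|$ converges to some $u$ with $R(u)=\limsup R(u^l)$. Along it, $u^{l+1}\to Wu/\|Wu\|$. So equality holds above, and $u$ is an eigenvector of $\hat H$.

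Since $d^l=-\hat H^{-1}g^l+o(\|g^l\|)$, the angle between $d^l$ and $-g^l$ tends to zero along the subsequence. But $\|g^l\|/\sigma_{l-1}\ge1/2$ after a short step. Hence $d^l$ is admissible for arbitrarily large $l$, a contradiction. □

The *Taylor predictor* of degree $m$ uses the Taylor polynomial $T$ of $f$ of degree $m$ at $x^l$. It obtains $z^l$ by $m-1$ Newton steps for $T'=0$, starting at $x^l$, and sets

$$H_l=T''(z^l),\qquad\epsilon_l=\|g^l\|^{m-1}.$$

It fails if a Newton matrix is singular. Any unit eigenvector of $H_l$ may serve as $v^l$. For $m=2$, $z^l$ is just the Newton point.

**4.3. Theorem.** *Let $m\ge2$, $n\ge1$ and $f\in C^m$. Algorithm 4.1 with the Taylor predictor is a method of type $m$. Suppose that an infinite run converges to a strong local minimizer near which the $m$th derivative is Lipschitz continuous. Then, for large $l$,*

$$e_{l+1}=O(l\,e_l^{\nu}),\qquad e_l\le\exp(-c\nu^l),$$

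*where $\nu=(m+1)/2$ if $\kappa=1$, and $\nu=m$ if $\kappa>1$.*

*Proof.* The only function value needed away from the iterates lies on the current search line, so the method is of type $m$.

We have $T'(\hat x)=O(e_l^m)$, and $T''=f''+O(e_l^{m-1})$ within distance $O(e_l)$ of $\hat x$. In this region, a Newton step for $T'=0$ turns a distance $\Delta$ from $\hat x$ into $O(\Delta^2+e_l^m)$. Since $2^{m-1}\ge m$, we obtain $\|z^l-\hat x\|=O(e_l^m)$ and $\|H_l-\hat H\|=O(e_l^{m-1})$. So the predictor is valid.

By (14), $\epsilon_l$ decays geometrically, whence $t_l\le1/l$ for large $l$. For $\kappa=1$ we must also check that $l\epsilon_l\le t_l^2$. This is clear if $t_l=l\sqrt{\epsilon_l}$. Otherwise step $l-1$ was long. Then $\epsilon_l=o(\epsilon_{l-1})$ by Lemma 4.2(i), and

$$t_l^2=t_{l-1}^2/4\ge(l-1)\epsilon_{l-1}/4\ge l\epsilon_l.$$

Thus the test is passed for all large $l$. By parts (iii) and (ii) of the lemma, all steps with large index are long. Part (i) now gives $e_{l+1}=O(l\,e_l^\nu)$.

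For a sufficiently large constant $C$, the numbers $a_l=\log(1/e_l)-C\log l$ therefore satisfy $a_{l+1}\ge\nu a_l$ for large $l$. They are eventually positive by (14), so $a_l\ge c\nu^l$. □

By (14), the factor $l$ is smaller than any negative power of $e_l$ for large $l$. So the Q-order is also at least $\nu$. Proposition 2.1 and Theorems 3.1 and 4.3 establish the table in Section 1.

## 5 A superlinear method without second derivatives

We now take $\kappa=1$ and build the predictor from gradients alone. The offsets have a second use here. By Lemma 4.2(ii), they determine the direction of the next step, so they can keep the steps linearly independent although each step is almost parallel to its gradient.

For $j\ge n$, let $S_j$ and $Y_j$ be the square matrices with columns

$$s^i/\|s^i\|\qquad\text{and}\qquad(g^{i+1}-g^i)/\|s^i\|\qquad(j-n\le i<j).$$

Put

$$\eta_j=\|S_j^{-1}\|\max_{j-n\le i\le j}\|g^i\|,$$

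with $\eta_j=\infty$ if $S_j$ is singular or $j<n$. The *secant predictor* picks an index $j\le l$ with smallest $\eta_j$. It takes the symmetric part of $Y_jS_j^{-1}$ as $H_l$, and sets

$$\epsilon_l=\eta_j,\qquad z^l=x^l-H_l^{-1}g^l.$$

It fails if $\epsilon_l=\infty$ or $H_l$ is singular.

To choose $v^l$, take a unit vector $w'$ orthogonal to the last $\min(l,n-1)$ vectors $v^i$. Every orthonormal eigenbasis of $H_l$ contains a vector $v^l$ with $|w'^Tv^l|\ge n^{-1/2}$, and we use such a vector. If the predictor fails, put $v^l=w'$. Any $n$ consecutive vectors $v^i$ then have a determinant of absolute value at least $n^{-n/2}$.

**5.1. Theorem.** *Algorithm 4.1 with $\kappa=1$ and the secant predictor is a corrected simplified Newton method that needs one gradient and at most two function values per iteration. Suppose that an infinite run converges to a strong local minimizer near which $f''$ is Lipschitz continuous. Then convergence is Q-superlinear, and for large $l$,*

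$$e_{l+1}=O\big(l\,e_l\sqrt{e_{l-n}}\big),\qquad e_l\le\exp(-c\tau_n^l),$$

*where $\tau_n>1$ is the positive root of $\tau^{n+1}=\tau^n+\frac12$.*

*Proof.* **(i) Validity.** The sequence $\epsilon_l$ is nonincreasing. Since $S_j$ has unit columns, $\|S_j^{-1}\|\ge1$. Thus (14) gives

$$\epsilon_l\ge c\,e_{l-n},\qquad e_l=O(\epsilon_l).\tag{18}$$

If $\epsilon_l$ is sufficiently small, the selected index $j$ is large. The Lipschitz continuity of $f''$ then gives $\|Y_j-\hat HS_j\|=O(\max_{j-n\le i\le j}e_i)$. Hence $\|H_l-\hat H\|=O(\epsilon_l)$, and

$$\|z^l-\hat x\|=O\big((\epsilon_l+e_l)e_l\big)=O(\epsilon_le_l).$$

**(ii) Infinitely many steps are long.** Otherwise all steps with large index are default steps. After a short step, every angle with $\tan\phi\le1/2$ is admissible, so the perturbed direction in item 3 is used.

The normalized step $l$ then has distance at least $1/(l+4)$ from the span of the preceding $n-1$ steps. Therefore $|\det S_l|\ge(l+4)^{-n}$ and $\|S_l^{-1}\|=O(l^n)$. By (14), $\epsilon_l$ decays geometrically, so the test is eventually always passed. This contradicts Lemma 4.2(iii).

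**(iii) Eventually all steps are long.** Otherwise there are arbitrarily large $k$ such that step $k$ is long and step $k-1$ is not. For these, $t_k=k\sqrt{\epsilon_k}$. We show that if $k$ is large, all steps after $k$ are long, which is a contradiction.

By Lemma 4.2(ii), it suffices to show that the test continues to be passed. Its upper inequality persists because $t_l\le t_{l-1}/2$ after a long step. For $k\le l\le k+n+1$, induction and the monotonicity of $\epsilon_l$ give

$$t_l\ge2^{k-l}k\sqrt{\epsilon_l}\ge\sqrt{l\epsilon_l},$$

provided that $k$ is large. So steps $k,\dots,k+n+1$ are long.

Now suppose that steps $k,\dots,l$ are long, with $l\ge k+n+1$. By Lemma 4.2(ii), the columns of $S_{l+1}$ differ by $o(1)$ from $n$ consecutive vectors $-v^i$. Thus $\|S_{l+1}^{-1}\|=O(1)$. By Lemma 4.2(i) and (18),

$$\epsilon_{l+1}\le\eta_{l+1}=O(e_{l+1-n})=o(e_{l-n})=o(\epsilon_l).$$

Hence $t_l^2/4\ge l\epsilon_l/4\ge(l+1)\epsilon_{l+1}$. So the test is passed at $l+1$, for either possible value of $t_{l+1}$.

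**(iv) The rate.** For large $l$ we now have $\|S_l^{-1}\|=O(1)$, and so $t_l=O(l\sqrt{e_{l-n}})$. This tends to zero by (14), and Lemma 4.2(i) gives the first estimate and Q-superlinear convergence.

For a sufficiently large constant $C$, the numbers $a_l=\log(1/e_l)-C\log l$ are eventually positive and satisfy $a_{l+1}\ge a_l+\frac12a_{l-n}$. By induction, $a_l\ge c\tau_n^l$. □

The classical order of the sequential secant method with uniformly independent steps is the positive root of $\tau^{n+1}=\tau^n+1$; see [11]. Replacing $1$ by $\frac12$ reflects the same loss of half the new digits as in Theorem 3.1.

Nevertheless, $\tau_n>2^{1/n}$ for $n\ge4$, because then $2(2^{1/n}-1)<\frac12$. Moreover, $\tau_n^n=1/(2\tau_n-2)\to\infty$. So the order over $n$ iterations grows without bound with $n$, compared with the order $2$ in the classical estimate for restarted conjugate gradients.

## Conclusion

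The freedom in the correction vector is enough to make a corrected simplified Newton method converge Q-superlinearly, even with one gradient per iteration. It is not enough to recover the speed of Newton's method. For deterministic methods of type $m\ge2$ in at least six variables, on functions with Lipschitz continuous $m$th derivative, the exact limit is the order $(m+1)/2$. Allowing $\|p_C\|$ to exceed $\|p_{\rm old}\|$ by a fixed factor does not raise this limit, since (4) still holds. Allowing any $\kappa>1$ in (1) restores the order $m$.

These results are asymptotic. Our algorithms use dense matrices, and their initial phase may be as slow as steepest descent. We have not shown that $\tau_n$ is the best order attainable with gradients alone. The maximal order for $2\le n\le5$ with unrestricted information on the search lines also remains open.
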